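# A SHORT CONVERGENCE PROOF FOR PRECONDITIONED KACZMARZ ALGORITHMS WITH RELAXATION PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelican and Popa proved that the extended Kaczmarz method, dynamically preconditioned by Kovarik's approximate orthogonalization, converges to a least-squares solution for all relaxation parameters in $(0,2)$. The problem may be inconsistent and rank-deficient; the matrix has no zero row or column and has norm less than one. We give a short, self-contained proof of this theorem. Kovarik's matrices stay in one compact set, on which all Kaczmarz sweeps contract by a common factor $\rho<1$, so their convergence is never needed. The proof also gives an error bound $O(k\rho^k)$ and covers preconditioning by preprocessing.

**AMS Subject Classification:** 65F10, 65F20.

**Key words and phrases:** least-squares problems, extended Kaczmarz method, Kovarik's iteration, relaxation, uniform contraction.

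## 1 Kaczmarz sweeps and Kovarik's transformations

For a real matrix $B$ we write $B^t$, $(B)_i$, $R(B)$ and $N(B)$ for its transpose, $i$-th row (as a column vector), range and null space. Norms are Euclidean or spectral, and $P_S$ is the orthogonal projection onto $S$. Given an $m\times n$ matrix $A$ and $b\in\mathbb R^m$, consider the problem

$$\|Ax-b\|=\min! \tag{1}$$

Its solutions form the set $x_{LS}+N(A)$, where $x_{LS}\in R(A^t)$ is the solution of minimal norm. We have $Ax_{LS}=b_A:=P_{R(A)}(b)$ and $b-Ax_{LS}\in N(A^t)$. Our standing assumptions are

$$A\text{ has no zero row or column},\qquad \|A\|\le 1,\qquad \alpha,\omega\in(0,2). \tag{2}$$

These are the assumptions of Pelican and Popa [7], except that they require $\|A\|<1$.

The relaxed Kaczmarz sweep for an $m\times n$ system $Bx=c$ is

$$K(\omega;B;c;\cdot)=f_1\circ\dots\circ f_m,\qquad f_i(x)=x-\omega\,\frac{\langle x,(B)_i\rangle-c_i}{\|(B)_i\|^2}\,(B)_i .$$

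The column sweep is the same operation for the system $B^ty=0$, that is, $\Phi(\alpha;B;y)=K(\alpha;B^t;0;y)$.

Fix a singular value decomposition $A=\sum_{i=1}^p\sigma_iu_iv_i^t$ with all $\sigma_i>0$. Put $\sigma=\min_i\sigma_i$ and

$$\mathcal B=\Big\{\sum_{i=1}^p s_iu_iv_i^t\ :\ \sigma\le s_i\le 1\Big\}.$$

This set is compact and contains $A$. Every $B\in\mathcal B$ has the same range and null space as $A$, and $B^t$ has the same range and null space as $A^t$. In particular, neither null space contains a coordinate vector, so $B$ has no zero row or column. Also,

$$\sigma\|w\|\le\|Bw\|\le\|w\|\qquad\text{for all } w\in R(A^t). \tag{3}$$

**Proposition 1** *Under (2), there is $\rho\in(0,1)$ such that the following hold for every $B\in\mathcal B$.*

*(i) If $Bz=c$ and $x-z\in R(A^t)$, then $x'=K(\omega;B;c;x)$ satisfies*
$$x'-z\in R(A^t),\qquad \|x'-z\|\le\rho\,\|x-z\|.$$

*(ii) If $r\in N(A^t)$ and $y-r\in R(A)$, then $y'=\Phi(\alpha;B;y)$ satisfies*
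$$y'-r\in R(A),\qquad \|y'-r\|\le\rho\,\|y-r\|.$$

**Proof.** Since $Bz=c$, we have $x'-z=Q_B(x-z)$, where $Q_B=P_1\cdots P_m$ and

$$P_ie=e-\omega\,\frac{\langle e,(B)_i\rangle}{\|(B)_i\|^2}\,(B)_i,\qquad 
\|P_ie\|^2=\|e\|^2-\omega(2-\omega)\,\frac{\langle e,(B)_i\rangle^2}{\|(B)_i\|^2}.$$

Each $P_i$ maps $R(A^t)$ into itself. It strictly shortens $e$ unless $e\perp(B)_i$, in which case it fixes $e$. Hence $\|Q_Be\|<\|e\|$ unless $e$ is orthogonal to every row of $B$, and for $e\in R(A^t)$ this exception means $e=0$.

The continuous function $(B,e)\mapsto\|Q_Be\|$ is therefore less than $1$ on the compact set $\mathcal B\times\{e\in R(A^t):\|e\|=1\}$, and so is its maximum. This proves (i). Part (ii) is part (i) for $A^t$, the parameter $\alpha$ and the system $B^tr=0$. Take for $\rho$ any number in $(0,1)$ that bounds both maxima. ∎

In [7] the limit of the iteration is expressed through a matrix $G^\omega$, which we now identify. The sweep is linear in the pair $(x,c)$, so we can write $K(\omega;A;c;x)=Q^\omega x+R^\omega c$. Put

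$$\tilde Q^\omega=Q^\omega P_{R(A^t)},\qquad G^\omega=(I-\tilde Q^\omega)^{-1}R^\omega .$$

The inverse exists because $\|\tilde Q^\omega\|\le\rho$. The sweep for $Ax=b_A$ fixes $x_{LS}$, so $x_{LS}=\tilde Q^\omega x_{LS}+R^\omega b_A$. Thus

$$G^\omega b_A=x_{LS}. \tag{4}$$

**Remark 1** *Our $R^\omega$ is the matrix determined by the first identity in [7, (10)]. The formula for its columns printed in [7, (9)] lacks a factor $\omega$; see Section 3.*

Kovarik's two methods [4], applied to the matrix and the right-hand side, start from $A_0=A$, $b^0=b$ and set

$$A_{k+1}=\Gamma_kA_k,\qquad b^{k+1}=\Gamma_kb^k,\qquad \Gamma_k=g_k(A_kA_k^t). \tag{5}$$

They differ only in the scalar function $g_k$.

**Algorithm (A)** $\ g_k(t)=\sum_{j=0}^{q_k}a_j(1-t)^j$, where $a_j=4^{-j}\binom{2j}{j}$ and the $q_k$ are arbitrary positive integers.

**Algorithm (B)** $\ g_k(t)=2/(1+t)$.

In both cases

$$s\le s\,g_k(s^2)\le 1\qquad\text{for } 0<s\le1. \tag{6}$$

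For (A), this holds because the binomial series $\sum_{j\ge0}a_j(1-s^2)^j=1/s$ has nonnegative terms and begins with $1$. For (B), it is the inequality $2s\le1+s^2\le2$.

**Proposition 2** *Under (2), for every $k\ge0$ we have $A_k\in\mathcal B$ and $r^k:=b^k-A_kx_{LS}\in N(A^t)$.*

**Proof.** Both claims hold for $k=0$. Suppose they hold for $k$, with $A_k=\sum_i s_iu_iv_i^t$. Then $A_kA_k^t$ multiplies $u_i$ by $s_i^2$ and vanishes on $N(A^t)$. Hence

$$A_{k+1}=\sum_i s_i\,g_k(s_i^2)\,u_iv_i^t,\qquad r^{k+1}=\Gamma_kr^k=g_k(0)\,r^k\in N(A^t),$$

and $A_{k+1}\in\mathcal B$ by (6). ∎

**Remark 2** *The strict shortening argument in Proposition 1 is classical for a single matrix; see Tanabe [12], and Popa [8] for the corresponding result with relaxation. Following the singular values is likewise the usual way to study orthogonalization iterations such as those of [1, 4].*

## 2 Convergence of the preconditioned algorithms

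Two combinations of these methods are studied in [7]. Each starts from an arbitrary $x^0\in\mathbb R^n$ and uses either (A) or (B) in (5).

**Algorithm A2 - Dynamic preconditioning.** For $k=1,2,\dots$ compute $A_k$ and $b^k$ from (5), and then

$$y^k=\Phi^k(\alpha;A_k;b^k),\qquad \beta^k=b^k-y^k,\qquad x^k=K(\omega;A_k;\beta^k;x^{k-1}). \tag{7}$$

Here $\Phi^k$ means $k$ successive column sweeps with the matrix $A_k$, starting from $b^k$.

**Algorithm A1 - Preprocessing preconditioning.** Stop (5) at a fixed index $N$, and run (7) with $(A_N,b^N)$ in place of every $(A_k,b^k)$. This is the extended Kaczmarz method of [8] for the pair $(A_N,b^N)$.

The convergence of A2 is the main result of [7], stated there as Theorem 2. That paper attributes the case $\alpha=\omega=1$ to Evans and Popa [3] and the consistent case to Popa [9]. A variant for symmetric matrices is treated in [10].

The proof in [7] uses the convergence theory of the extended Kaczmarz method and the convergence of $A_k$ to $[(AA^t)^{1/2}]^+A$. It also needs the limits of three associated matrix sequences and the boundedness of the projected right-hand sides. It then unrolls the error recursion and refers to [3] for the final estimate. The proof below needs only Propositions 1 and 2.

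**Theorem 1** *Assume (2). Let $x^0\in\mathbb R^n$ be arbitrary, and let $(x^k)$ be generated by A2 with either (A) or (B). Then*

$$\lim_{k\to\infty}x^k=x^*:=P_{N(A)}(x^0)+x_{LS}=P_{N(A)}(x^0)+G^\omega b_A .$$

*The limit equals $x_{LS}$ if and only if $x^0\in R(A^t)$. Moreover, with $\rho$ from Proposition 1,*

$$\|x^k-x^*\|\le\rho^k\Big(\|x^0-x^*\|+\frac{2k}{\sigma}\,\|x_{LS}\|\Big)\qquad\text{for all } k\ge0. \tag{8}$$

**Proof.** Let $k\ge1$. By Proposition 2, we have $A_k\in\mathcal B$ and $r^k\in N(A^t)$. The vector $b^k-r^k=A_kx_{LS}$ lies in $R(A)$ and has norm at most $\|x_{LS}\|$. Applying Proposition 1(ii) $k$ times shows that $y^k-r^k$ lies in $R(A)=R(A_k)$ and has norm at most $\rho^k\|x_{LS}\|$. By (3) we can therefore write

$$y^k-r^k=A_kw^k,\qquad w^k\in R(A^t),\qquad \|w^k\|\le\rho^k\|x_{LS}\|/\sigma .$$

Since $A_kx_{LS}=A_kx^*$, it follows that

$$\beta^k=(b^k-r^k)-(y^k-r^k)=A_k(x^*-w^k).$$

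Thus the $k$-th row sweep acts on a system with the exact solution $x^*-w^k$.

Put $e^k=x^k-x^*$, and note that $e^0=P_{R(A^t)}(x^0)-x_{LS}\in R(A^t)$. By induction, Proposition 1(i) with $z=x^*-w^k$ gives $e^k\in R(A^t)$ and $\|e^k+w^k\|\le\rho\|e^{k-1}+w^k\|$. Hence

$$\|e^k\|\le\rho\,\|e^{k-1}\|+2\rho^k\|x_{LS}\|/\sigma .$$

Dividing by $\rho^k$ and summing gives (8), so $x^k\to x^*$. The second expression for $x^*$ follows from (4). Finally, $x^*=x_{LS}$ exactly when $P_{N(A)}(x^0)=0$, that is, when $x^0\in R(A^t)$. ∎

This proof uses nothing about the pairs $(A_k,b^k)$ beyond the conclusion of Proposition 2. It therefore applies unchanged when every pair is $(A_N,b^N)$, which gives the other two convergence statements of [7] (Theorem 1 and Corollary 1 there).

**Corollary 1** *Under (2), all conclusions of Theorem 1 hold for A1, for every $N\ge0$.*

**Remark 3** *Dumitrescu [2] and Ma, Needell and Ramdas [5] view randomized extended methods as Kaczmarz steps on a consistent system with a moving solution; the vectors $x^*-w^k$ above play this role. For a fixed matrix and $\alpha=\omega=1$, a bound of order $k\rho^k$ appears in [11, Theorem 4.1]. Our contribution is to replace the limit analysis of the preconditioner by the invariance of $\mathcal B$, after which these elementary arguments suffice.*

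**Remark 4** *The constant $\rho$ depends only on $A$, $\alpha$ and $\omega$, but it is not explicit, and (8) does not show that preconditioning accelerates convergence. Explicit estimates for a single sweep can be found in [6, 13].*

## 3 An explicit example

Take $m=2$, $n=1$ and

$$A=(1/2,\ 1/2)^t,\qquad b=(3/2,\ -1/2)^t,\qquad \omega=1/2,\qquad \alpha=3/4,$$

and run A2 with Algorithm (B). Then $x^*=x_{LS}=1$. For every $B\in\mathcal B$, the row sweep multiplies the error by $(1-\omega)^2=1/4$, and the column sweep multiplies $R(A)$ by $1-\alpha=1/4$. So the best constant in Proposition 1 is $\rho=1/4$.

In the notation of the proof, $w^k=4^{-k}$ and $e^k+w^k=(e^{k-1}+w^k)/4$. Therefore

$$x^k-1=4^{-k}\Big(x^0-1-\frac{3k}{4}\Big),$$

and the factor $k$ in (8) cannot be removed for this $\rho$. The example also confirms Remark 1: the formula printed in [7, (9)] would give $G^\omega b_A=2$, whereas the iterates tend to $1$.

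Finally, $r^k=2^k(1,-1)^t$, so the vectors $b^k$ are unbounded. This does not affect the proof, because $r^k$ cancels in $\beta^k=b^k-y^k$. The cancellation, like the theorem itself, is a statement about exact arithmetic.

## References

[1] Å. Björck, C. Bowie, *An iterative algorithm for computing the best estimate of an orthogonal matrix*, SIAM J. Numer. Anal., **8** (1971), pp. 358–364.

[2] B. Dumitrescu, *On the relation between the randomized extended Kaczmarz algorithm and coordinate descent*, arXiv:1405.6920 (2014).

[3] D. J. Evans, C. Popa, *Projections and preconditioning for inconsistent least-squares problems*, Intern. J. Comput. Math. (2001); cited here through [7].

[4] Z. Kovarik, *Some iterative methods for improving orthonormality*, SIAM J. Numer. Anal., **7(3)** (1970), pp. 386–389.

[5] A. Ma, D. Needell, A. Ramdas, *Convergence properties of the randomized extended Gauss-Seidel and Kaczmarz methods*, arXiv:1503.08235 (2015).

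[6] P. Oswald, W. Zhou, *Convergence analysis for Kaczmarz-type methods in a Hilbert space framework*, Linear Algebra Appl., **478** (2015), pp. 131–161.

[7] E. Pelican, C. Popa, *Preconditioned Kaczmarz algorithms with relaxation parameters*, Advanced Modeling and Optimization, **2(3)** (2000).

[8] C. Popa, *Extensions of block-projections methods with relaxation parameters to inconsistent and rank-deficient least-squares problems*, BIT, **38(1)** (1998), pp. 151–176.

[9] C. Popa, *A fast Kaczmarz-like solver for linear least squares problems*, ZAMM, **80**, Suppl. 3 (2000), pp. S811–S812; cited here through [7].

[10] C. Popa, *A Kaczmarz-Kovarik algorithm for symmetric ill-conditioned matrices*, An. Şt. Univ. Ovidius Constanţa, **12(2)** (2004), pp. 135–146.

[11] C. Popa, *Convergence rates for Kaczmarz-type algorithms*, arXiv:1701.08002 (2017).

[12] K. Tanabe, *Projection method for solving a singular system of linear equations and its applications*, Numer. Math., **17** (1971), pp. 203–214.

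[13] R. Yu, J. Diakonikolas, *Tight convergence bounds for the classical Kaczmarz method*, arXiv:2609.32034 (2026).
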